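\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}

\title{Constant-time sensitivities of the Pearson correlation coefficient and its statistical significance to any number of new points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can $k$ further observations from a bounded region move a Pearson correlation coefficient and its p-value? Harary solved this problem in closed form for one observation from a rectangle, and left open larger $k$ and other regions. We prove that for every $k$ and every compact convex region, some worst-case batch consists of copies of at most two points. The same holds in every dimension for partial correlations, least-squares coefficients and their t-statistics. For rectangles we find the two points and their integer multiplicities in closed form. Both sensitivities can therefore be computed exactly from the sample moments in a number of operations independent of $k$ and of the sample size. Convex $m$-gons require $O(m^2)$ operations. Convexity cannot be dropped: the problem is NP-hard for star-shaped polygons, although the smallest attainable p-value can still be found in $O(m^2)$ operations.
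\end{abstract}

\section{Introduction}

The Pearson correlation coefficient (PCC) is often reported before all the data are in. A trial may have $k$ patients still to enroll, or a survey may have $k$ nonrespondents. If the outstanding observations are known only to lie in a region $\F$, the natural measure of stability is the largest change that they can cause in the PCC or in its p-value. These quantities are the $k$-ary sensitivities of Harary \cite{harary}.

For $k=1$ and rectangular $\F$, Harary showed that the extreme correlations occur among eight explicit points. This gives an $O(n)$ algorithm for a dataset of size $n$, or an $O(1)$ algorithm once the sample moments are known. He speculated that general $k$ is also tractable, and announced without proof that each point of a worst-case sequence is a corner or an intersection of the boundary with a regression line. He also proposed extensions to polygons and to other linear statistics.

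The closest other results concern interval data, where each observation has its own rectangle. Computing the range of the PCC is then NP-hard \cite{ferson}. Jalal-Kamali and Kreinovich \cite{jk}, who also locate optimal points by means of two lines through the mean, compute the upper endpoint in polynomial time when it is positive, and the lower endpoint when it is negative. In robust statistics, Raymaekers and Rousseeuw \cite[Proposition~2]{rr} determine the maximal bias of a bounded correlation at a symmetric population model, where the worst contamination is split equally between two opposite corners. In data poisoning, Li, Lai and Cui \cite{llc} optimize the effect of one inserted point on a regression coefficient. Koh, Steinhardt and Liang \cite[Theorem~1]{ksl} show that two distinct points, possibly with fractional multiplicities, suffice to attack a binary support vector machine or logistic regression over convex feasible sets.

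These results leave the $k$-ary problem open even for rectangles. In particular, the guarantee of \cite{jk} does not cover the case in which new data can weaken a correlation but cannot reverse its sign. In the following work, we prove four results.
\begin{enumerate}
\item For every compact convex $\F$ and every $k$, two distinct points with integer multiplicities suffice. This remains true with any number of covariates (Theorem~\ref{thm:two}).
\item For a rectangle, both $k$-ary sensitivities can be computed exactly in $O(n)$ time, or $O(1)$ time from the moments, \emph{uniformly in $k$} (Theorem~\ref{thm:main}). Only equations of degree at most four are solved. The bounds of \cite{harary} thus hold for all $k$.
\item For a convex $m$-gon, $O(m^2)$ operations suffice, again uniformly in $k$. For any connected polygon, the same bound holds for the smallest attainable p-value (Corollary~\ref{cor:poly}).
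\item For star-shaped polygons, computing the $k$-ary sensitivity is NP-hard, and all $k$ points may have to be distinct (Theorem~\ref{thm:hard}).
\end{enumerate}

Section~\ref{sec:pre} fixes notation and collects standard facts. Section~\ref{sec:res} describes the worst-case batches, and Section~\ref{sec:alg} gives the algorithms and the hardness result. An example follows in Section~\ref{sec:ex}, and Sections~\ref{sec:disc} and~\ref{sec:conc} discuss and summarize the results.

\section{Prerequisites}\label{sec:pre}

\begin{table}[ht]
\centering
\caption{Key notation}
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Description\\ \midrule
$n,\ \mu,\ S$ & Size, mean and scatter matrix of $D$\\
$N=n+k,\ \bar z,\ M$ & The same quantities after points are added\\
$D+tP$ & $D$ with the point $P$ added at weight $t$\\
$r_k^-,\ r_k^+$ & Least and greatest PCC after $k$ additions\\
$C_{\ell,\ell},\ C_{u,u}$ & Lower left and upper right corners of a rectangle\\
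\bottomrule
\end{tabular}
\end{table}

Let $\F\subset\R^2$ be compact, and let $D$ be a multiset of $n\ge3$ points of $\F$. Its mean is $\mu$ and its scatter matrix is $S=\sum_{z\in D}(z-\mu)(z-\mu)^\top$. We assume $S_{xx},S_{yy}>0$. The PCC and its p-value are
\[
r(D)=\frac{S_{xy}}{\sqrt{S_{xx}S_{yy}}},\qquad p(D)=\pi_n(|r(D)|).
\]
Here $\pi_n(\rho)$ is the two-sided tail probability of Student's distribution with $n-2$ degrees of freedom at $\rho\sqrt{(n-2)/(1-\rho^2)}$, and $\pi_n(1)=0$. The function $\pi_n$ is strictly decreasing.

\begin{definition}[\cite{harary}]
The $k$-ary sensitivities of $D$ within $\F$ are
\[
\Delta_kr=\max_{Z\in\F^k}|r(D)-r(D\cup Z)|,\qquad
\Delta_kp=\max_{Z\in\F^k}|p(D)-p(D\cup Z)|.
\]
\end{definition}

We call $Z\in\F^k$ a \emph{batch}, and a \emph{two-point batch} if it has at most two distinct entries.

\begin{proposition}\label{prop:range}
Let $\F$ be connected, and put $a=\max(0,r_k^-,-r_k^+)$ and $b=\max(r_k^+,-r_k^-)$. Then
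\begin{equation}\label{eq:sens}
\Delta_kr=\max_{\pm}|r(D)-r_k^\pm|,\qquad
\Delta_kp=\max\bigl(|p(D)-\pi_N(a)|,\ |p(D)-\pi_N(b)|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
By continuity, $r(D\cup Z)$ ranges over $[r_k^-,r_k^+]$. Its absolute value therefore ranges over $[a,b]$.
\end{proof}

In proofs we allow points to have positive real weights. Welford's recurrence \cite{welford}, in weighted form, says that adding $z$ at weight $\omega$ to data of total weight $\nu$ and mean $c$ increases the scatter matrix by
\begin{equation}\label{eq:welford}
\frac{\nu\omega}{\nu+\omega}(z-c)(z-c)^\top .
\end{equation}
With the origin at $\mu$, adding points $z_i$ with weights $\omega_i$ of sum $k$ gives
\begin{equation}\label{eq:M}
\bar z=\frac1N\sum_i\omega_iz_i,\qquad M=S+\sum_i\omega_iz_iz_i^\top-N\bar z\bar z^\top\succeq S.
\end{equation}
Thus $D$ enters only through $(n,\mu,S)$. Differentiating \eqref{eq:M} gives
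\begin{align}
\dot M&=\omega_i\bigl(h(z_i-\bar z)^\top+(z_i-\bar z)h^\top\bigr)&&\text{if $z_i$ moves with velocity $h$},\label{eq:move}\\
\dot M&=(P-\bar z)(P-\bar z)^\top-(Q-\bar z)(Q-\bar z)^\top&&\text{if weight passes from $Q$ to $P$ at unit rate}.\label{eq:shift}
\end{align}

Our structural theorem also allows covariates. In that setting $\F\subset\R^d$, and points are $z=(x,y,w)$ with $w\in\R^{d-2}$. Regress $x$ and $y$ on $w$ and an intercept. The pair of residuals at $z$ and the residual scatter matrix are
\[
e(z)=L(z-\bar z),\qquad R=LML^\top,\qquad\text{where } L=\bigl(I_2,\ -M_{(x,y),w}M_{ww}^{-1}\bigr).
\]
Since $LM=(R,0)$ and the first two columns of $\dot L$ vanish, we have $\dot R=L\dot ML^\top$. For $d=2$ we simply have $L=I_2$, $e(z)=z-\bar z$ and $R=M$.

\begin{definition}
A saddle function is a $C^1$ function $f$ on the positive definite $2\times2$ matrices whose symmetric gradient satisfies $\det\nabla f<0$ everywhere.
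\end{definition}

Suppose that $f(cR)=f(R)$ for $c>0$ and that $\nabla f$ never vanishes. Then $\operatorname{tr}(R\,\nabla f(R))=0$, so $\nabla f(R)$ is not semidefinite and $f$ is a saddle function. Two examples are the (partial) correlation $R_{xy}/\sqrt{R_{xx}R_{yy}}$ and the coefficient $R_{xy}/R_{xx}$ of $x$ in the regression of $y$ on $(1,x,w)$. The t-statistic of that coefficient is an increasing function of the partial correlation. The entry $R_{xy}$ is also a saddle function, and $-f$ is one whenever $f$ is.

We will use two elementary facts repeatedly.

\begin{proposition}\label{prop:ls}
Adding or deleting a point with zero residual changes neither a least-squares fit nor its residual scatter, provided that the fit is unique before and after.
\end{proposition}

\begin{proof}
Such a point contributes zero to the normal equations and to the residual scatter.
\end{proof}

\begin{proposition}\label{prop:cone}
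Let $q$ be a quadratic form on $\R^2$ with negative determinant. Then $\{q>0\}$ has two components. They are opposite convex cones, and $\log q$ is strictly concave on each.
\end{proposition}

\begin{proof}
In suitable linear coordinates $q=xy$, and $\log q=\log|x|+\log|y|$.
\end{proof}

\section{$k$-ary sensitivity}\label{sec:res}

\subsection{Convex regions}

In this subsection we assume either that $S\succ0$ and $f$ is a saddle function, or that $d=2$ and $\pm f$ is the PCC. The second alternative admits perfectly correlated data.

\begin{lemma}\label{lem:opt}
Let $\F\subset\R^d$ be compact and convex with $\mu\in\operatorname{int}\F$. Fix positive weights $\omega_i$, and let the points $z_i\in\F$ jointly maximize $f(R)$. Suppose that $R\succ0$ at this maximizer. Put $e_i=e(z_i)$, $B(a,b)=a^\top\nabla f(R)\,b$ and $q(a)=B(a,a)$. Then:
\begin{itemize}
\item[(I)] $B(e_i,e(z)-e_i)\le0$ for all $z\in\F$;
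\item[(II)] $q(e_i)>0$ and $z_i\in\partial\F$;
\item[(III)] if $e_i$ and $e_j$ lie in the same component of $\{q>0\}$, then $e_i=e_j$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:move}, moving $z_i$ with velocity $z-z_i$ changes $f(R)$ at the rate $2\omega_iB(e_i,e(z)-e_i)$. This gives (I).

Suppose that $e_i=0$. Deleting $z_i$ leaves $R$ unchanged by Proposition~\ref{prop:ls}. The mean $c$ of the remaining data is interior to $\F$, since it is a convex combination of points of $\F$ with positive weight on $\mu$. Choose $h\in\R^2$ with $q(h)>0$, and reinsert the point at $c+\varepsilon(h,0)$, which is in $\F$ for small $\varepsilon$. By \eqref{eq:welford}, only the upper left $2\times2$ block of the scatter matrix changes, and $R$ becomes $R+\kappa\varepsilon^2hh^\top$ for a constant $\kappa>0$. The objective increases by $\kappa\varepsilon^2q(h)+o(\varepsilon^2)$, a contradiction.

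Hence $B(e_i,\cdot)$ is a nonzero linear functional. Since $L$ is onto and $\bar z\in\operatorname{int}\F$, the set $e(\F)$ contains a neighborhood of $0$. The maximum of the functional on $e(\F)$ is therefore positive, and by (I) it equals $q(e_i)$. Moreover, $z_i$ maximizes the nonzero linear functional $z\mapsto B(e_i,Lz)$ on $\F$, so it is a boundary point. This gives (II).

If $e_i\ne e_j$ lie in the same component, then strict concavity and (I) give
\[
\log q(e_j)<\log q(e_i)+\frac{2B(e_i,e_j-e_i)}{q(e_i)}\le\log q(e_i).
\]
Exchanging $i$ and $j$ gives the opposite strict inequality. This contradiction proves (III).
\end{proof}

\begin{theorem}[Two points suffice]\label{thm:two}
Let $\F\subset\R^d$ be a compact convex set containing $D$. For every $k$, the maximum and the minimum of $f(R)$ over $\F^k$ are attained by two-point batches. If $d=2$ and $S\succ0$, then every extremal batch is a two-point batch on $\partial\F$.
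\end{theorem}

\begin{proof}
It suffices to treat the maximum. If $S\succ0$, then $\mu\in\operatorname{int}\F$ and $R\succ0$, so by Lemma~\ref{lem:opt} the $e_i$ take at most two values. For $d=2$ the map $e$ is injective, which proves the last assertion.

In general, replace $S$ by $S+\varepsilon I$ in \eqref{eq:M}, and replace $\F$ by
\[
\F_\varepsilon=\Bigl\{z:\operatorname{dist}(z,\F)+\varepsilon|z|^2\le\varepsilon\bigl(1+\max_{z'\in\F}|z'|^2\bigr)\Bigr\}.
\]
This set is compact and strictly convex, contains $\F$ in its interior, and lies within distance $O(\varepsilon)$ of $\F$. Lemma~\ref{lem:opt} applies to a maximizer $Z_\varepsilon$ of the perturbed problem. If $e_i=e_j$, then $z_i$ and $z_j$ maximize the same nonzero linear functional on $\F_\varepsilon$, so $z_i=z_j$ by strict convexity. Thus $Z_\varepsilon$ is a two-point batch.

As $\varepsilon\to0$, a subsequence of $Z_\varepsilon$ converges to a two-point batch in $\F^k$. In the perturbed problem $Z_\varepsilon$ is at least as good as every $Z\in\F^k$. By continuity, the limit is a maximizer of the original problem.
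\end{proof}

\subsection{Connected regions}

In the plane, part of Theorem~\ref{thm:two} survives without convexity.

\begin{lemma}\label{lem:exchange}
Let $\F\subset\R^2$ be a compact connected set containing $D$, and let $H$ be symmetric with $\det H<0$. Then some two-point batch maximizes $\operatorname{tr}(HM)$ over $\F^k$.
\end{lemma}

\begin{proof}
Choose linear coordinates in which $q(z)=z^\top Hz$ equals $xy$. By the limiting argument above, it suffices to treat the closed $\varepsilon$-neighborhood $\F'$ of $\F$.

We claim that for every $c\in\operatorname{conv}\F'$, some $z\in\F'$ has $q(z-c)>0$. Otherwise the open $\varepsilon$-neighborhood of $\F$, being open and connected, lies in one of the two open quadrants on which $q(\cdot-c)<0$. Then $\F'$ lies in the closure of this quadrant. The apex $c$ is an extreme point of that closure and belongs to $\operatorname{conv}\F'$, so $c\in\F'$. But then $c$ belongs to a disc of radius $\varepsilon$ contained in the closed quadrant, which is impossible.

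Take a maximizing batch in $\F'$. Let $c_i$ be the mean of the $N-1$ observations other than $z_i$, and put $v_i=z_i-c_i$. By \eqref{eq:welford}, $z_i$ maximizes $q(\cdot-c_i)$ on $\F'$, so $q(v_i)>0$. With $\theta=(N-1)/N$ we have $z_i-\bar z=\theta v_i$, and hence
\[
z_j-c_i=(1-\theta)v_i+\theta v_j.
\]
Suppose that $z_i\ne z_j$ and that $v_i,v_j$ lie in the same component of $\{q>0\}$, labeled so that $q(v_j)\ge q(v_i)$. Then $v_i\neq v_j$, and Proposition~\ref{prop:cone} gives $q(z_j-c_i)>q(v_i)$. This is a contradiction, so each component accounts for at most one distinct point.
\end{proof}

\begin{theorem}\label{thm:conn}
Let $\F\subset\R^2$ be a compact connected set containing $D$. If $r_k^+\ge0$, then $r_k^+$ is attained by a two-point batch. If $r_k^-\le0$, then so is $r_k^-$.
\end{theorem}

\begin{proof}
By reflection it suffices to treat $\rho=r_k^+\ge0$. If $\rho=1$, an optimal batch lies on the line containing $D$, and $k$ copies of any of its points are optimal. Otherwise rescale the axes so that $M_{xx}=M_{yy}$ at some optimal batch. At that batch the functional $M_{xy}-\frac\rho2(M_{xx}+M_{yy})$ vanishes. Its matrix has determinant $(\rho^2-1)/4<0$. Lemma~\ref{lem:exchange} therefore gives a two-point batch with
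\[
M_{xy}\ge\tfrac\rho2(M_{xx}+M_{yy})\ge\rho\sqrt{M_{xx}M_{yy}}.\qedhere
\]
\end{proof}

\subsection{Closed-form solutions for rectangles}\label{sec:rect}

It remains to find the two points and to choose among the $k+1$ ways of splitting the batch between them. We first relax the split to a real number. A \emph{peak} of a continuous function on $[0,k]$ is a local maximizer in $(0,k)$ that has no neighborhood on which the function is constant.

\begin{proposition}\label{prop:round}
Let $\varphi$ be continuous on $[0,k]$, and let $j$ be its least maximizer on $\{0,\dots,k\}$. Then $j\in\{0,k\}$, or $j\in\{\lfloor t\rfloor,\lceil t\rceil\}$ for some peak $t$.
\end{proposition}

\begin{proof}
If $0<j<k$, let $t$ be the least maximizer of $\varphi$ on $[j-1,j+1]$. Since $\varphi(j-1)<\varphi(j)$ and $\varphi(j+1)\le\varphi(j)$, we have $|t-j|<1$. The function is strictly smaller on $[j-1,t)$, so $t$ is a peak.
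\end{proof}

For the rest of this section let $\F=[\ell_x,u_x]\times[\ell_y,u_y]$. Place the origin at $\mu$, which is interior because $S_{xx},S_{yy}>0$. If $r(D)=1$, adding copies of $\mu$ shows that $r_k^+=1$, so we assume $r(D)<1$. Put
\[
r(t,P,Q)=r\bigl(D+tP+(k-t)Q\bigr),\qquad \varphi(t)=\max_{P,Q\in\F}r(t,P,Q).
\]
The function $\varphi$ is continuous, $\varphi(t)=\varphi(k-t)$, and $r_k^+=\max_{j\in\{0,\dots,k\}}\varphi(j)$ by Theorem~\ref{thm:two}. We have $\varphi<1$ because $r(D)<1$. We have $\varphi>-1$ because $P=Q$ may be chosen off any line containing $D$. Hence Lemma~\ref{lem:opt} applies to every optimal pair at $t\in(0,k)$, and to every optimal single point of weight $k$.

At such an optimum let $\rho$ be the PCC. In the standardized coordinates $\xi=(x-\bar x)/\sqrt{M_{xx}}$ and $\eta=(y-\bar y)/\sqrt{M_{yy}}$, the form in Lemma~\ref{lem:opt} is
\begin{equation}\label{eq:q}
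q(z-\bar z)=\xi\eta-\tfrac\rho2(\xi^2+\eta^2).
\end{equation}
Up to scale, this is the classical influence function of the PCC \cite{dgk}.

We say that a point is \emph{inside} an edge if it is on the edge and is not a corner. For an edge $E$, let $C_E$ be whichever of $C_{\ell,\ell}$ and $C_{u,u}$ is not on $E$.

\begin{proposition}\label{prop:types}
Each optimal point is $C_{\ell,\ell}$, is $C_{u,u}$, or is inside an edge. If it is inside a horizontal [vertical] edge, then $\rho>0$ and the point lies on the least-squares line of $y$ on $x$ [of $x$ on $y$] of the augmented data. Up to order, an optimal pair with $P\ne Q$ has one of four types:
\begin{itemize}
\item[(a)] $P=C_{u,u}$ and $Q=C_{\ell,\ell}$;
\item[(b)] $P$ is inside an edge $E$, and $Q=C_E$;
\item[(c)] $P$ is inside the top or right edge, and $Q$ is inside the opposite edge;
\item[(d)] $P,Q$ are inside the top and left edges, or the bottom and right edges, respectively.
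\end{itemize}
\end{proposition}

\begin{proof}
Let $(x,y)$ be an optimal point. It lies on $\partial\F$ by Lemma~\ref{lem:opt}(II). Applying part (I) with $z=(\bar x,y)$ and $z=(x,\bar y)$ gives
\[
\xi\eta\ge\rho\xi^2,\qquad \xi\eta\ge\rho\eta^2.
\]
Part (I) also gives $\eta=\rho\xi$ if $\ell_x<x<u_x$, and $\xi=\rho\eta$ if $\ell_y<y<u_y$. These are the two least-squares lines.

Since $\bar z$ is interior, it follows that if one of $\xi,\eta$ vanishes then both do, contradicting $q>0$. If $\xi\eta<0$, the displayed inequalities give $|\xi\eta|\le|\rho|\xi^2$ and $|\xi\eta|\le|\rho|\eta^2$, so $|\rho|\ge1$. Therefore $\xi\eta>0$, and in particular $\rho>0$ if the point is inside an edge.

The line $\xi+\eta=0$ misses $\{q>0\}$, so it separates the two components. By Lemma~\ref{lem:opt}(III), one of two distinct optimal points is strictly above and to the right of $\bar z$, and the other is strictly below and to the left. This leaves the listed types.
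\end{proof}

Let $E$ be a horizontal edge at height $c$. Let $I_E(s,Q)$ be the point at height $c$ on the least-squares line of $y$ on $x$ of $D+sQ$, defined when this line is not horizontal. For $s=0$ we write $I_E$; these are the intersection points of \cite{harary}. For $Q=(x,y)$ and $s=k-t$, put
\begin{equation}\label{eq:G}
G_E(t,Q)=\frac{(n+s)\det S+ns\,(S_{yy}x^2-2S_{xy}xy+S_{xx}y^2)}
{\bigl((n+s)S_{xx}+nsx^2\bigr)\bigl(S_{yy}+tc^2+sy^2-(tc+sy)^2/N\bigr)}.
\end{equation}
For vertical edges, exchange the roles of the two coordinates.

\begin{proposition}\label{prop:edge}
Let $(P,Q)$ be optimal at $t\in(0,k)$, with $P$ inside an edge $E$. Then $P=I_E(k-t,Q)$. For all $(t',Q')$ near $(t,Q)$, the point $P'=I_E(k-t',Q')$ is inside $E$, and
\[
r(t',P',Q')=\sqrt{1-G_E(t',Q')}.
\]
In type (c), both points are intersection points $I_E$ of their edges. The same holds for an optimal single point inside an edge.
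\end{proposition}

\begin{proof}
Take $E$ horizontal. By Proposition~\ref{prop:types}, $P$ lies on the least-squares line of the augmented data, which has positive slope. By Proposition~\ref{prop:ls}, this is also the line of $D+(k-t)Q$. In type (c), or for a single point, all added points lie on this line, so it is the line of $D$. By continuity, $P'$ stays inside $E$ and the PCC stays positive.

Now $1-r^2$ is the residual sum of squares divided by $M_{yy}$. By Proposition~\ref{prop:ls}, the residual sum of squares is that of $D+sQ'$, where $s=k-t'$. It equals $\det S'/S'_{xx}$ for $S'=S+\frac{ns}{n+s}Q'Q'^\top$. Expanding this quotient and taking $M_{yy}$ from \eqref{eq:M} gives \eqref{eq:G}.
\end{proof}

For each of the two pairs of edges in type (d), we also use the \emph{corner frame}. Its origin is the common corner of the two edges, and its axes point along them. Let $T_x,T_y,T_{xx},T_{xy},T_{yy}$ be the sums over $D$ of $x,y,x^2,xy,y^2$ in this frame. Note that $T_x,T_y,T_{xx},T_{yy}>0$. Put $\Lambda(\lambda)=T_{xx}T_{yy}-\lambda^2T_{xy}^2$.

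\begin{definition}\label{def:splits}
The set $\mathcal T$ of critical splits consists of the following numbers $t\in(0,k)$. Equations that hold identically are ignored.
\begin{itemize}
\item[(a)] The roots of $2M_{xy}'M_{xx}M_{yy}-M_{xy}(M_{xx}M_{yy})'$, where $M=M(t)$ is the scatter matrix of $D+tC_{u,u}+(k-t)C_{\ell,\ell}$.
\item[(b)] The roots of $\partial_tG_E(t,C_E)$, for each edge $E$.
\item[(c)] The numbers $\frac k2+\frac{n(u+\ell)}{2(u-\ell)}$, for $(\ell,u)=(\ell_x,u_x)$ and $(\ell,u)=(\ell_y,u_y)$.
\item[(d)] For each corner frame, the numbers
\begin{equation}\label{eq:td}
t=\frac N{1+\lambda}-\frac{T_x(T_{yy}T_x-\lambda T_{xy}T_y)}{\Lambda(\lambda)},
\end{equation}
where $\lambda>1$, $\Lambda(\lambda)\ne0$, and
\begin{equation}\label{eq:cubic}
\bigl(2N-k(1+\lambda)\bigr)\Lambda(\lambda)=(1+\lambda)\bigl(T_{yy}T_x^2+T_{xx}T_y^2-2\lambda T_{xy}T_xT_y\bigr).
\end{equation}
\end{itemize}
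\end{definition}

The entries of $M(t)$ are quadratic in $t$, and the terms of degree five in (a) cancel. So (a) has degree at most four. In (b), $G_E$ has a numerator of degree at most one and a denominator of degree at most three, so the equation is at most cubic. Equation \eqref{eq:cubic} is at most cubic and is never an identity. Indeed, in its left side minus its right side, the coefficient of $\lambda^3$ is $kT_{xy}^2$, and if $T_{xy}=0$ the coefficient of $\lambda$ is negative. Hence $|\mathcal T|\le4+12+2+6=24$.

\begin{lemma}\label{lem:peaks}
If $t$ is a peak of $\varphi$, then $t\in\mathcal T$ or $k-t\in\mathcal T$.
\end{lemma}

\begin{proof}
Let $(P,Q)$ be optimal at $t$. Consider any feasible pairs $(P(t'),Q(t'))$, defined for $t'$ near $t$ and equal to $(P,Q)$ at $t$. Since $r(t',P(t'),Q(t'))\le\varphi(t')\le\varphi(t)$, we have:
\begin{equation}\label{eq:family}
t'\mapsto r(t',P(t'),Q(t'))\text{ has a local maximum at $t$ and is not constant near $t$.}
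\end{equation}
Keeping both points fixed shows that $P\ne Q$. After exchanging the points and replacing $t$ by $k-t$ if necessary, the pair has one of the types in Proposition~\ref{prop:types}.

\emph{Type (a).} Apply \eqref{eq:family} with both points fixed. The polynomial in Definition~\ref{def:splits}(a) is the numerator of the derivative. It vanishes at $t$, but not identically.

\emph{Type (b).} Apply \eqref{eq:family} to $(I_E(k-t',C_E),C_E)$. By Proposition~\ref{prop:edge}, $\partial_tG_E(\cdot,C_E)$ vanishes at $t$, but not identically.

\emph{Type (c).} Take the edges horizontal and keep both points fixed. They lie on the least-squares line of $D$. Hence $1-r^2$ is a constant divided by $M_{yy}$, and the constant is positive because $|\rho|<1$. So $M_{yy}'(t)=0$. By \eqref{eq:shift} this means $\bar y=(\ell_y+u_y)/2$, which is the stated value of $t$.

\emph{Type (d).} Work in the corner frame, where $P=(x,0)$ and $Q=(0,y)$ with $x,y>0$. Exactly one axis has been reversed, so the PCC in this frame is $-1/\lambda$, where $\lambda=1/\rho>1$. Put $\alpha=\bar x/\sqrt{M_{xx}}>0$ and $\beta=\bar y/\sqrt{M_{yy}}>0$. The points lie on their respective least-squares lines, so their standardized coordinates are $(\lambda\beta,-\beta)$ and $(-\alpha,\lambda\alpha)$.

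Keep both points fixed. By \eqref{eq:shift} and \eqref{eq:q}, with $-1/\lambda$ in place of $\rho$, the derivative of the PCC in $t$ is
\[
q(P-\bar z)-q(Q-\bar z)=\frac{1-\lambda^2}{2\lambda}(\beta^2-\alpha^2).
\]
It vanishes by \eqref{eq:family}, so $\alpha=\beta$. Consequently $(x,y)=(1+\lambda)(\bar x,\bar y)$, which is equivalent to
\begin{equation}\label{eq:means}
t=\frac N{1+\lambda}-\frac{T_x}x,\qquad k-t=\frac N{1+\lambda}-\frac{T_y}y.
\end{equation}
It also follows that $\sqrt{M_{xx}/M_{yy}}=x/y$, so that
\begin{equation}\label{eq:ratio}
M_{xx}=-\lambda\frac xyM_{xy},\qquad M_{yy}=-\lambda\frac yxM_{xy}.
\end{equation}
Under \eqref{eq:means} we have
\[
M_{xy}=T_{xy}-\frac{Nxy}{(1+\lambda)^2},\qquad M_{xx}=T_{xx}-T_xx+\frac{\lambda Nx^2}{(1+\lambda)^2},
\]
and similarly for $M_{yy}$. Given \eqref{eq:means}, the equations \eqref{eq:ratio} are therefore equivalent to
\begin{equation}\label{eq:lin}
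\begin{pmatrix}T_{xx}&\lambda T_{xy}\\ \lambda T_{xy}&T_{yy}\end{pmatrix}
\begin{pmatrix}1/x\\1/y\end{pmatrix}=\begin{pmatrix}T_x\\T_y\end{pmatrix}.
\end{equation}

Suppose that $\Lambda(\lambda)=0$. Then $v=(T_{yy},-\lambda T_{xy})$ is in the kernel of this symmetric matrix, and so is orthogonal to $(T_x,T_y)$. Add $\varepsilon v$ to $(1/x,1/y)$, and subtract $\varepsilon T_xT_{yy}$ from $t$. For small $\varepsilon$ of either sign, the points remain feasible and \eqref{eq:means} and \eqref{eq:lin} still hold. So does \eqref{eq:ratio}, which forces the PCC to remain $-1/\lambda$. This contradicts \eqref{eq:family}.

Hence $\Lambda(\lambda)\ne0$, and we may solve \eqref{eq:lin} for $1/x$ and $1/y$. The first equation in \eqref{eq:means} becomes \eqref{eq:td}, and the sum of the two becomes \eqref{eq:cubic}.
\end{proof}

\begin{definition}\label{def:cand}
Let $\mathcal J$ be the set of $j\in\{1,\dots,k-1\}$ such that $j$ or $k-j$ is the floor or ceiling of a critical split. The candidate batches are the six batches consisting of $k$ copies of $C_{\ell,\ell}$, of $C_{u,u}$ or of one $I_E$, together with the batches $jP+(k-j)Q$, where $j\in\mathcal J$ and $(P,Q)$ is one of the following:
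\begin{itemize}
\item[(a)] $(C_{u,u},C_{\ell,\ell})$;
\item[(b)] $(I_E(k-j,C_E),\,C_E)$, for an edge $E$;
\item[(c)] $(I_E,I_{E'})$, for edges $E,E'$ as in type (c);
\item[(d)] $(I_E(k-j,Q),\,Q)$, for edges $E,E'$ as in type (d), where $Q\in E'$ solves $\partial_yG_E(j,Q)=0$.
\end{itemize}
Undefined or infeasible batches are discarded, and equations that hold identically are ignored.
\end{definition}

On the vertical edge $E'$, the function $G_E(j,\cdot)$ is a ratio of polynomials of degree at most two in $y$. The equation in (d) is therefore at most quadratic. Each $j$ contributes at most $1+4+2+4=11$ batches, and $|\mathcal J|\le96$. There are thus at most $6+96\cdot11=1062$ candidates, whatever the value of $k$.

\begin{lemma}\label{lem:cand}
Some candidate batch attains $r_k^+$.
\end{lemma}

\begin{proof}
Let $j$ be the least integer maximizer of $\varphi$. If $j=0$, a single point of weight $k$ is optimal, and it is a candidate by Propositions~\ref{prop:types} and~\ref{prop:edge}.

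Otherwise $\varphi(j)>\varphi(0)=\varphi(k)$, so every optimal pair at $j$ has $P\ne Q$. Proposition~\ref{prop:round} and Lemma~\ref{lem:peaks} give $j,k-j\in\mathcal J$, so we may order a pair as we wish. If some optimal pair has type (a), (b) or (c), it is a candidate by Proposition~\ref{prop:edge}.

Suppose instead that all optimal pairs have type (d). Fix the edges $E,E'$ of one of them, and relabel so that $j$ is the weight on the horizontal edge $E$. Among the optimal pairs in the compact set $E\times E'$, choose one with $Q$ lowest. It has type (d), so both points are inside their edges. By Proposition~\ref{prop:edge}, $P=I_E(k-j,Q)$, and $Q$ is a local minimizer of $G_E(j,\cdot)$ on $E'$. This function is not constant on $E'$, since otherwise $Q$ could be lowered. The pair is therefore a candidate.
\end{proof}

\section{Main algorithm}\label{sec:alg}

As in \cite{harary}, we charge unit cost for real arithmetic, comparisons and evaluations of Student's distribution function. We also charge unit cost for rounding and for finding the real roots of a polynomial of bounded degree. For rectangles the degree is at most four, so the roots are given by radicals. If rounding must be done by comparisons, each use of it costs $O(\log k)$ by bisection. A two-point batch is stored as two points and a multiplicity.

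\subsection{Rectangles}

\begin{algorithm}[ht]
\caption{The $k$-ary sensitivities of $D$ within a rectangle $\F$.}\label{alg}
\begin{algorithmic}[1]
\Procedure{MaxPCC}{$n,\mu,S,\F,k$}
\State \textbf{if} $S_{xy}=\sqrt{S_{xx}S_{yy}}$ \textbf{then return} $1$
\State translate the origin to $\mu$
\State compute the critical splits (Definition~\ref{def:splits})
\State list the candidate batches (Definition~\ref{def:cand})
\State \Return the largest PCC of a candidate, evaluated by \eqref{eq:M}
\EndProcedure
\Procedure{ComputeSensitivities}{$D,\F,k$}
\State $n,\mu,S\gets\textsc{Welford}(D)$
\State $\tilde\mu,\tilde S,\tilde\F\gets$ the images of $\mu,S,\F$ under $(x,y)\mapsto(x,-y)$
\State $r_k^+\gets\textsc{MaxPCC}(n,\mu,S,\F,k)$
\State $r_k^-\gets-\textsc{MaxPCC}(n,\tilde\mu,\tilde S,\tilde\F,k)$
\State \Return $\Delta_kr$ and $\Delta_kp$ from \eqref{eq:sens}
\EndProcedure
\end{algorithmic}
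\end{algorithm}

\begin{theorem}\label{thm:main}
For every rectangle $\F$ containing $D$ and every $k\ge1$, Algorithm~\ref{alg} returns $\Delta_kr$ and $\Delta_kp$ exactly. It runs in $O(n)$ time, or in $O(1)$ time if $(n,\mu,S)$ is given. The implied constants do not depend on $k$.
\end{theorem}

\begin{proof}
Every candidate is a feasible batch with integer multiplicities. By Lemma~\ref{lem:cand}, \textsc{MaxPCC} therefore returns $r_k^+$. Reflection changes the sign of the PCC, so the second call gives $r_k^-$. Proposition~\ref{prop:range} then gives the sensitivities. Welford's pass takes $O(n)$ time. After it, each call solves a bounded number of equations of degree at most four and evaluates \eqref{eq:M} on at most $1062$ two-point batches.
\end{proof}

\subsection{Other regions}

Fix the dimension $d$. A \emph{cell} is a nonempty compact subset of $\R^d$ defined by a bounded number of polynomial inequalities of bounded degree. Simplices and ellipsoids are examples.

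We use two standard results \cite{bpr,vdd}. The Tarski--Seidenberg theorem says that every first-order formula over the real field can be effectively converted to an equivalent Boolean combination of polynomial sign conditions. The monotonicity theorem says that, after finitely many points are removed, the domain of a semialgebraic function of one variable splits into finitely many intervals on each of which the function is constant or strictly monotone.

\begin{theorem}\label{thm:cells}
Let $f$ be a fixed semialgebraic function as in Theorem~\ref{thm:two}, and let $\F$ be given as a union of $m$ cells. From $(n,\mu,S,k)$, the extrema of $f(R)$ over two-point batches can be computed in $O(m^2)$ time, uniformly in $k$.
\end{theorem}

\begin{proof}
It suffices to handle the maximum for one ordered pair of cells in $O(1)$ time. Let $\psi(t)$ be the maximum of $f(R)$ for $D+tP+(k-t)Q$, with $P$ in the first cell and $Q$ in the second. This function is continuous on $[0,k]$. Its graph and its set of peaks are defined by fixed first-order formulas, whose real parameters are $n,\mu,S,k$ and the coefficients of the two cells. We eliminate the quantifiers from these formulas once, independently of the input.

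A finite subset of $\R$ defined by a fixed quantifier-free formula can be listed in $O(1)$ time. Indeed, substitute the parameters and discard the polynomials that vanish identically. Each element of the set is a root of a remaining polynomial, since otherwise all signs would be constant near it and the set would contain an interval. It suffices to compute and test these roots.

By the monotonicity theorem, $\psi$ has finitely many peaks, so we can list them in $O(1)$ time. Proposition~\ref{prop:round} leaves $O(1)$ integers $j$ to consider. We compute each $\psi(j)$ by listing the singleton $\{\psi(j)\}$, and return the largest.
\end{proof}

\begin{corollary}\label{cor:poly}
Given $(n,\mu,S)$, the following can be done in $O(m^2)$ time, uniformly in $k$.
\begin{itemize}
\item[(I)] For a convex $m$-gon, or any planar convex union of $m$ cells: compute $\Delta_kr$ and $\Delta_kp$.
\item[(II)] For a convex union of $m$ cells in fixed dimension, with $S\succ0$: compute the exact range of a partial correlation, or of a least-squares slope coefficient or its t-statistic.
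\item[(III)] For any connected polygon with $m$ vertices: compute the smallest attainable p-value, decide whether the p-value $1$ is attainable, and if so compute $\Delta_kr$ and $\Delta_kp$.
\end{itemize}
\end{corollary}

\begin{proof}
A polygon can be cut into $O(m)$ triangles in $O(m\log m)$ time \cite{deberg}. Parts (I) and (II) follow from Theorems~\ref{thm:two} and~\ref{thm:cells} and Proposition~\ref{prop:range}.

For (III), let $\rho^\pm$ be the extrema of the PCC over two-point batches. The larger of $r_k^+$ and $-r_k^-$ is nonnegative, so by Theorem~\ref{thm:conn} it equals $\max(\rho^+,-\rho^-)$. This gives the smallest p-value. By the same theorem, $r_k^-\le0\le r_k^+$ if and only if $\rho^-\le0\le\rho^+$, and in that case $r_k^\pm=\rho^\pm$.
\end{proof}

\subsection{Hardness without convexity}

The endpoints not covered by Theorem~\ref{thm:conn} are $r_k^->0$ and, symmetrically, $r_k^+<0$. We now show that this remaining case is hard.

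\begin{theorem}\label{thm:hard}
Given a star-shaped polygon $\F$ and a dataset $D\subset\F$, both rational, and given $k$ in unary, it is NP-hard to decide whether $\Delta_kr\ge6/35$. Moreover, for every $k\ge2$ there are such instances in which every worst-case batch has $k$ distinct points.
\end{theorem}

\begin{proof}
Take a \textsc{Subset Sum} instance \cite{gj} with positive integers $c_1,\dots,c_k$ and target $0<c<\sum c_i$. Put $b=1+k\sum c_i$ and $c^*=c+b\sum_{i=1}^k(k+1)^i$. Consider the numbers $b(k+1)^i$ and $b(k+1)^i+c_i$. Divide a sum of $k$ of them, with repetition allowed, by $b$, and read the quotient in base $k+1$. The sum is $c^*$ exactly when each index $i$ occurs once and the selected $c_i$ sum to $c$.

Multiply each of the $2k$ numbers by $k$ and subtract $c^*$, obtaining a set $\mathcal A$. The instance is solvable if and only if some $a_1,\dots,a_k\in\mathcal A$ sum to zero, and any such $a_i$ are distinct. Selecting none or all of the $c_i$ shows that $\mathcal A$ has elements of both signs.

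\emph{Construction.} Put $K=\max_{a\in\mathcal A}|a|$, $\varepsilon=1/(100kK^2)$ and $\tau=\varepsilon K$. Then $\varepsilon\le\tau\le1/100$ and $k\tau^2=\varepsilon/100$. Use coordinates $(u,v)$ with $x=u+v$ and $y=u-v$. Let $\F$ be the union of the triangles
\[
\mathcal K_a=\Bigl\{(u,v):0\le v\le1+\tfrac1{16}(\varepsilon a)^2-\tfrac12|u-\varepsilon a|\Bigr\},\qquad a\in\mathcal A.
\]
It is a simple polygon with $O(k)$ vertices, and it is star-shaped because every triangle contains the origin. Let $D$ consist of $k$ copies of each of $(u,v)=(-2,0),(0,0),(2,0)$. Then $D\subset\F$, $r(D)=1$ and $N=4k$. The construction takes polynomial time.

Write the added points as $(u_i,1+w_i)$, and put $\sigma=\sum u_i$. Let $U,V,W$ be the $uu$, $vv$ and $uv$ entries of the augmented scatter matrix, and put $\gamma=3/32$. From \eqref{eq:M},
\begin{gather}
U=8k+\sum u_i^2-\frac{\sigma^2}{4k},\qquad W=\frac34\sigma+\sum\Bigl(u_i-\frac\sigma{4k}\Bigr)w_i,\label{eq:UW}\\
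V-\gamma U=\sum\Bigl(\frac32w_i+w_i^2-\gamma u_i^2\Bigr)-\frac{(\sum w_i)^2}{4k}+\frac{3\sigma^2}{128k}.\label{eq:VU}
\end{gather}
We have $U\ge8k$ and $0\le V\le2k$, so the PCC
\[
r=\frac{U-V}{\sqrt{(U+V)^2-4W^2}}
\]
is positive. Squaring shows that $r\le\frac{1-\gamma}{1+\gamma}=\frac{29}{35}$ if and only if
\begin{equation}\label{eq:test}
(V-\gamma U)(U-\gamma V)\ge(1-\gamma)^2W^2.
\end{equation}
Thus $\Delta_kr\ge6/35$ if and only if some batch satisfies \eqref{eq:test}.

\emph{A zero sum gives such a batch.} If $\sum a_i=0$, take the apexes $u_i=\varepsilon a_i$, $w_i=u_i^2/16$. Then $\sigma=0$ and $\frac32w_i=\gamma u_i^2$. By Cauchy--Schwarz, $V-\gamma U\ge\frac34\sum w_i^2$ and $W^2\le k\tau^2\sum w_i^2\le\sum w_i^2$. Since $U-\gamma V\ge7$, inequality \eqref{eq:test} holds.

\emph{Such a batch gives a zero sum.} Suppose that \eqref{eq:test} holds. Then
\begin{equation}\label{eq:lower}
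V-\gamma U\ge(1-\gamma)^2W^2/U\ge0.
\end{equation}
Choose $a_i$ so that the $i$th point lies in $\mathcal K_{a_i}$. Put $b_i=(\varepsilon a_i)^2/16$, $\delta_i=b_i-w_i$ and $\delta=\sum\delta_i$. Then $0\le\delta_i\le1+b_i$ and $|u_i-\varepsilon a_i|\le2\delta_i$. It follows that $w_i^2\le b_i^2+\delta_i$ and $u_i^2\ge16b_i-4\tau\delta_i$. The $i$th summand in \eqref{eq:VU} is therefore at most $b_i^2-(\frac12-4\gamma\tau)\delta_i\le\tau^4-\frac25\delta_i$. Hence
\begin{equation}\label{eq:upper}
0\le V-\gamma U\le k\tau^4-\frac25\delta+\frac{3\sigma^2}{128k}.
\end{equation}
Now $|\sigma|\le k\tau+2\delta$ and $\delta\le16k/15$, so
\[
\frac{3\sigma^2}{128k}\le\frac3{64}k\tau^2+\frac{3\delta^2}{16k}\le\frac3{64}k\tau^2+\frac\delta5.
\]
With \eqref{eq:upper}, this gives $\delta\le5k\tau^2(\tau^2+\frac3{64})\le k\tau^2=\varepsilon/100$.

Suppose that $\sum a_i\ne0$. Then $|\sigma|\ge\varepsilon-2\delta\ge\varepsilon/2$. We also have $|u_i|\le1/2$ and $\sum|w_i|\le k\tau^2/16+\delta\le|\sigma|/25$. So \eqref{eq:UW} gives $U\le9k$ and $|W|\ge\frac23|\sigma|$. Since $(1-\gamma)^2>4/5$ and $k\tau^4=\varepsilon^2/(10^4k)$, inequalities \eqref{eq:lower} and \eqref{eq:upper} yield
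\[
\frac{16}{405}\,\frac{\sigma^2}k\le V-\gamma U\le\Bigl(\frac4{10^4}+\frac3{128}\Bigr)\frac{\sigma^2}k.
\]
The left coefficient exceeds $0.039$ and the right one is below $0.024$. This contradiction shows that $\sum a_i=0$, which completes the reduction.

Finally, in a solvable instance every worst-case batch satisfies \eqref{eq:test}. Its $a_i$ are then distinct integers with $|u_i-\varepsilon a_i|\le\varepsilon/50$, so its $k$ points are distinct.
\end{proof}

\section{Example}\label{sec:ex}

The following instance can be checked by hand. Let $D$ consist of the four points $(\pm1,\pm1)$, let $\F=[-3,6]\times[-3,3]$, and let $k=2$. Here $r(D)=0$, so none of the points $I_E$ exists, and the candidates of \cite{harary} for $D$ are the four corners. The only split between two points is $j=1$. Table~\ref{tab:ex} lists the feasible candidates of Definition~\ref{def:cand}, all of which give a positive PCC.

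\begin{table}[ht]
\centering
\caption{Feasible candidates in the example}\label{tab:ex}
\begin{tabular}{@{}lll@{}}
\toprule
Batch & Type & $r^2$\\ \midrule
$(-3,-3)$ twice & single point & $9/16=0.5625$\\
$(6,3)$ twice & single point & $9/13\approx0.6923$\\
$(6,3),\ (-3,-3)$ & (a) & $729/1045\approx0.6976$\\
$(-3,-8/3),\ (6,3)$ & (b) & $93/133\approx0.6992$\\
$(5,3),\ (-3,-3)$ & (b) & $54/77\approx0.7013$\\
\bottomrule
\end{tabular}
\end{table}

By symmetry in $y$, we obtain $\Delta_2r=\sqrt{54/77}$. One repeated point does not suffice, so the number two in Theorem~\ref{thm:two} is sharp. The optimal batch also uses $(5,3)$, which is not a one-point candidate for $D$. Greedily maximizing the PCC one point at a time selects $(6,3)$ and then $(-3,-8/3)$, and so underestimates the sensitivity.

\section{Discussion}\label{sec:disc}

Adding the current mean does not change the PCC, so the intervals $[r_k^-,r_k^+]$ are nested. Hence $\Delta_kr$ is also the sensitivity to \emph{at most} $k$ points. For a rectangle, doubling and bisection then find the least number $k$ of points that can bring the PCC to a given attainable value, such as zero, in $O(1+\log k)$ time.

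The results have some limitations. The running times count exact real operations, and we have not studied floating-point error. The rectangle algorithm is explicit, but the constant in Theorem~\ref{thm:cells} comes from quantifier elimination and may be very large. We do not know whether its quadratic dependence on $m$ is necessary. Finally, the reduction in Theorem~\ref{thm:hard} uses exponentially small gaps, so it does not rule out efficient approximation on nonconvex polygons.

\section{Conclusion}\label{sec:conc}

Over a compact convex region, the worst that $k$ new observations can do to a correlation or its p-value is achieved by repeating two points. For rectangles, these points and their multiplicities belong to an explicit list of bounded length. The linear- and constant-time guarantees previously known for one new observation therefore hold for any number of them. Convex polygons are also tractable uniformly in $k$, whereas the problem is NP-hard for star-shaped polygons.

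\end{document}
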